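# A Short Decidability Proof for a First-Order Logic of Limited Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited belief keeps first-order reasoning decidable by allowing only unit propagation, subsumption, and a bounded number of case splits. Schwering's logic LL realises this idea for a language with functions, equality, and nested beliefs. Its decidability proof cuts infinite sets of clauses down to finite ones and removes nested beliefs by a representation theorem. We give a short proof that needs neither step: infinite sets of clauses are described by equality constraints, and the semantic rules are applied directly to these descriptions. This decides every subjective query without only-knowing in the grounding of a proper⁺ knowledge base. It also decides entailment of such queries from only-knowing the knowledge base, provided that unit propagation may use subsumed literals, as it does in later work on the logic. The proviso is needed: under the propagation rule as originally printed, we show that this entailment problem is undecidable.

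## 1 Introduction

An agent with a first-order knowledge base (KB) cannot compute all that follows from it. The logics of *limited belief* that go back to Liu, Lakemeyer, and Levesque [2004] therefore grade conclusions by effort. Level 0 contains what unit propagation and subsumption deliver, and each further level permits one more case split. Later logics add introspection [Lakemeyer and Levesque, 2013], admit arbitrary first-order KBs [Lakemeyer and Levesque, 2019], or are built on possible worlds [Lakemeyer and Levesque, 2020; 2026].

Our subject is the logic LL of Schwering [2017], which has functions, sorts, nested operators for belief and possibility, and an operator that discards irrelevant clauses. The central result about LL is that reasoning in *proper⁺* KBs, that is, conjunctions of universally quantified clauses, is decidable [Schwering, 2017, Theorem 4]. The proof bounds the names needed for grounding, quantification, and splitting. It then translates modified sets of clauses back into KBs and eliminates nested beliefs with a version of Levesque's [1984] representation theorem. These steps take nineteen lemmas, not counting preliminaries. We know of no other proof for the full logic; Chen, Saffidine, and Schwering [2018] treat its quantifier-free case.

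A small example shows how to avoid this work. Take the KB

> ∀x (owner(x) = Ann ∨ owner(x) = Bob) ∧
> ∀x (owner(x) ≠ Ann ∨ insured(x) = ⊤) ∧
> ∀x (owner(x) ≠ Bob ∨ insured(x) = ⊤).

It has infinitely many ground clauses, and infinitely many splits are possible. Instead of selecting representatives, we add the literal owner(y) = z and leave y and z open. Unit propagation then yields

- insured(y) = ⊤, under the constraint z = Ann ∨ z = Bob;
- the empty clause, under the constraint z ≠ Ann ∧ z ≠ Bob.

Every z meets one of the two constraints, so insured(y) = ⊤ is believed at level 1 for every y. What was left to check was a statement about equality of names, and such statements are decidable.

This paper contributes the following.

- We show that the whole semantics can be evaluated in this manner. A single induction decides subjective queries without only-knowing in the grounding of a proper⁺ KB. It uses no finite grounding, no permutation arguments, and no representation theorem.
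- We settle the step from the grounding to entailment by only-knowing. The step is correct when unit propagation may use subsumed literals, as in [Chen et al., 2018]. Under the rule printed in 2017 it fails, and the entailment problem is undecidable.

The tools are well known. Evaluating recursive queries on equality constraints by quantifier elimination is due to Kanellakis, Kuper, and Revesz [1990], and the same idea underlies computation on sets with atoms [Bojańczyk, 2019; Przybyłek, 2020]. Describing the answers to an open query by an equality formula is Levesque's [1984] idea. Restricting splits to symbols of the input appears in [Schwering, 2017; Chen et al., 2018]. The simplification comes from describing the *sets of clauses themselves* by constraints with parameters, so that splitting and quantifying-in both become ordinary quantification.

Section 2 recalls the logic, and Section 3 states and explains the results. The appendix gives complete proofs, which use no lemma from the earlier papers.

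## 2 The Logic

The definitions in this section are those of [Schwering, 2017], except where an alternative is pointed out.

### 2.1 The Language

There are infinitely many *sorts*. Each has infinitely many variables, *names*, and function symbols of each arity, all effectively given. A *term* is a variable, a name, or f(t₁,…,tⱼ), where the tᵢ are variables or names of any sorts. The last kind is *primitive* if all tᵢ are names. Nₜ denotes the set of names of the sort of t.

A *literal* is t = t′ or its negation t ≠ t′, where t′ is a variable or a name. Formulas are built from literals with ¬, ∨, ∃, and four operators:

- Kₖ, for belief at level k ≥ 0;
- Mₖ, for possibility at level k ≥ 0;
- G, for restriction to relevant clauses;
- O, for only-knowing.

We use ∧, ∀, ⊃ as the usual abbreviations and let Lₖ stand for either Kₖ or Mₖ. A formula is *subjective* if it has function symbols only inside belief operators.

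A sentence φ is *proper⁺* if it is a conjunction of universally closed disjunctions of literals. Its *grounding* gnd(φ) consists of all instances of these disjunctions, with variables replaced by names of their sorts. For a sentence α, T(α) is the set of primitive terms that are instances of terms in α.

### 2.2 The Semantics

A *clause* is a finite set of ground literals, and a *setup* is a set of clauses. We write □ for the empty clause and identify a literal with its unit clause. In the following list, n and n′ are distinct names.

- The *valid* literals are n = n, n ≠ n′, and t ≠ n for n ∉ Nₜ. A clause is valid if it contains a valid literal, a pair t = n, t ≠ n, or a pair t ≠ n, t ≠ n′.
- Every literal *subsumes* itself, and t = n subsumes t ≠ n′. A clause c subsumes d if each literal of c subsumes one of d.
- The *complementary* pairs are t = n, t ≠ n and t = n, t = n′. We write c/ℓ for c without the literals complementary to ℓ.

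UP(s) is the least set that contains s and all valid literals and is closed under unit propagation. We consider two propagation rules:

- **(P)** if c ∈ UP(s) and ℓ ∈ UP(s), then c/ℓ ∈ UP(s);
- **(S)** if c ∈ UP(s) and some clause in UP(s) subsumes ℓ, then c/ℓ ∈ UP(s).

Rule (P) is the one printed in [Schwering, 2017]. Rule (S) is discussed in Section 3.2.

UP⁺(s) consists of the valid clauses and the clauses subsumed by a member of UP(s). UP⁻(s) consists of the non-valid clauses of UP⁺(s) that no other clause of UP⁺(s) subsumes.

Read literally, the last definition discards every clause with an inequality, because t ≠ n and t ≠ n ∨ t = n′ subsume each other. Presumably it is meant to range only over *reduced* clauses, in which no literal subsumes another. All our results hold for both readings. In the proofs, "(reduced)" marks the additions for the second.

A setup s is *obviously inconsistent* if □ ∈ UP(s). It is *potentially inconsistent* if it is obviously inconsistent or the literals occurring in UP⁻(s) include one of the following:

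- a complementary pair;
- some t = n with n ∉ Nₜ;
- for some primitive t, all t ≠ n with n ∈ Nₜ.

Two literals are *isomorphic* if a sort-preserving bijection of names maps one to the other. Relative to a setup s₀, let

> v ⊎ ℓ = v ∪ {ℓ′ : ℓ′ is isomorphic to ℓ and ¬ℓ′ ∉ UP⁺(s₀ ∪ v)}.

For a set T of primitive terms, s|T is the least subset of UP⁻(s) that contains each c ∈ UP⁻(s) which is empty, mentions a term of T, or shares a term with a member of s|T.

Sentences are evaluated at two setups s₀, s and a set v of unit clauses:

1. s₀,s,v |≈ c iff c ∈ UP⁺(s), if c is a disjunction of one or more literals;
2. s₀,s,v |≈ α ∨ β iff s₀,s,v |≈ α or s₀,s,v |≈ β, for any other disjunction;
3. s₀,s,v |≈ ¬(α ∨ β) iff s₀,s,v |≈ ¬α and s₀,s,v |≈ ¬β;
4. s₀,s,v |≈ ∃x α iff s₀,s,v |≈ α[n/x] for some n ∈ Nₓ;
5. s₀,s,v |≈ ¬∃x α iff s₀,s,v |≈ ¬α[n/x] for all n ∈ Nₓ;
6. s₀,s,v |≈ ¬¬α iff s₀,s,v |≈ α;
7. s₀,s,v |≈ K₀α iff s₀ ∪ v is obviously inconsistent or s₀, s₀∪v, ∅ |≈ α;
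8. s₀,s,v |≈ Kₖ₊₁α iff for some primitive t and all n ∈ Nₜ, we have s₀, s, v∪{t = n} |≈ Kₖα;
9. s₀,s,v |≈ M₀α iff s₀ ∪ v is not potentially inconsistent and s₀, s₀∪v, ∅ |≈ α;
10. s₀,s,v |≈ Mₖ₊₁α iff for some primitive t and some n ∈ Nₜ, we have s₀, s, v∪{t = n} |≈ Mₖα or s₀, s, v⊎(t = n) |≈ Mₖα;
11. s₀,s,v |≈ ¬β iff not s₀,s,v |≈ β, if β begins with Lₖ or O;
12. s₀,s,v |≈ Gα iff s₀|T(α), s, v |≈ α, and s₀,s,v |≈ ¬Gα iff s₀|T(α), s, v |≈ ¬α;
13. s₀,s,v |≈ Oφ iff s₀,s₀,∅ |≈ φ and no ŝ with UP⁺(ŝ) ⊊ UP⁺(s₀) has s₀,ŝ,∅ |≈ φ.

We write s₀ |≈ σ for s₀,∅,∅ |≈ σ. The *entailment* Oφ |≈ σ holds if s₀ |≈ σ for every s₀ with s₀ |≈ Oφ. Quantifying over s as well would give the same relation: formulas beginning with Lₖ or O ignore s, so enlarging s preserves truth.

## 3 A Decision Procedure

### 3.1 Decidability

**Theorem 1.** *Let φ be proper⁺ and σ be a subjective sentence without O.*

*(i) Under either (P) or (S), gnd(φ) |≈ σ is decidable.*

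*(ii) Under (S), Oφ |≈ σ iff gnd(φ) |≈ σ. Hence Oφ |≈ σ is decidable.*

Part (i) is the problem that Schwering's procedure addresses, and it is the form in which his appendix restates the theorem. The operators Kₖ, Mₖ, and G may be nested, negated, and quantified into without restriction.

The proof of (i) has three steps.

- Splitting a term whose function symbol is absent from the input achieves no more than skipping the split (Appendix A).
- The clauses that matter therefore have bounded length and use finitely many function symbols, so they are tuples of names of one fixed length. Sets of such tuples that are first-order definable from "same name" and "same sort" are effectively closed under least fixed points (Appendix B).
- Each of Rules 1–12 is then a first-order condition on such sets. Unfolding the rules gives a sentence about names whose truth can be computed (Appendix C).

### 3.2 Only-Knowing

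Schwering passes from Oφ to gnd(φ) by arguing that setups with the same UP⁺ are interchangeable. Under (P) they are not. Consider

> s = {g = 2 ∨ g = 3, g = 1 ∨ h = 1},

where 1, 2, 3 are names. The first clause subsumes g ≠ 1, but (P) cannot propagate that literal. So h = 1 is in UP⁺(UP⁺(s)) but not in UP⁺(s). This contradicts the invariance lemma in Appendix A.3 of [Schwering, 2017], and no other proof can close the gap:

**Proposition 2.** *Under (P), there is a fixed proper⁺ φ for which Oφ |≈ σ is undecidable, where σ ranges over subjective sentences whose only belief operator is K₁.*

So the entailment form of the theorem requires a change to the definitions. Rule (S) makes UP⁺(s) the closure of s and the valid clauses under subsumption and unit propagation together (Lemma 8). It thus gives the smallest idempotent enlargement of the original UP⁺. Chen et al. [2018] also close under both operations together.

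## 4 Conclusion

Deciding subjective queries without O in the grounding of a proper⁺ KB takes quantifier elimination for equality constraints, a fixed-point iteration, and one induction over the semantic rules. With subsumed literals available for propagation, the same procedure decides entailment from only-knowing. Without them, no procedure does.

We have not considered running time, and we do not reprove Schwering's separate bounds for propositional reasoning. It would be interesting to see whether constraints can replace grounding in an implementation.

## Appendix: Proofs

Appendices A–C prove Theorem 1(i) for both propagation rules at once. Appendix D proves Theorem 1(ii) and Proposition 2.

## A Basics

We use four facts that can be read off the definitions.

- Subsumption and complementarity only relate literals with the same left-hand side.
- Subsumption is transitive.
- A clause subsumed by a valid clause is valid.
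- Let an *assignment* give each primitive term a name of its sort. It satisfies all valid clauses, satisfies whatever is subsumed by a clause it satisfies, and never satisfies two complementary literals. Hence if it satisfies s, it satisfies UP⁺(s).

Fix φ and σ. Let F be the finite set of their function symbols, and let w ≥ 2 bound the length of their disjunctions of literals.

An expression is *local* if all its function symbols are in F, and *foreign* otherwise. A setup is *small* if its clauses are local and have at most w literals. A set u is *inert* if it consists of equalities t = n with t foreign and n ∈ Nₜ, at most one for each t, and uses finitely many function symbols.

For small s, define U(s) like UP(s), except that only local valid literals are added and only local literals are propagated. Then U(s) is small.

**Lemma 3.** *Let s be small and u be inert.*

*(i) A clause is in UP⁺(s ∪ u) iff it is valid or subsumed by a member of U(s) ∪ u.*

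*(ii) Every clause in UP⁺(s) has a subset in UP⁺(s) with at most w literals, and UP⁻(s) is small.*

*(iii) UP⁺(s ∪ u) and UP⁺(s) have the same local clauses. Moreover, s ∪ u is obviously (or potentially) inconsistent iff s is.*

*Proof.* (i) We have U(s) ∪ u ⊆ UP(s ∪ u). This gives the if direction, and it gives both directions when □ ∈ U(s). So suppose □ ∉ U(s), and let V consist of u and the foreign valid literals. It suffices to show that U(s) ∪ V is closed under propagation.

Let c and d belong to this set, and suppose d licenses propagating ℓ: that is, d = ℓ under (P), and d subsumes ℓ under (S). As d is non-empty, ℓ is local iff d ∈ U(s). There are three cases.

- If c and ℓ are both local, then c/ℓ ∈ U(s).
- If exactly one of them is local, then c/ℓ = c.
- If both are foreign, then c, d ∈ V. An assignment extending u satisfies the literals c and ℓ, so again c/ℓ = c.

(ii) A valid clause has a valid subset with at most two literals. By (i), any other c ∈ UP⁺(s) is subsumed by some d ∈ U(s). For each literal of d, choose one literal of c that it subsumes. The chosen literals form a local clause c′ ⊆ c in UP⁺(s) with at most w literals. Since c′ subsumes c (and is reduced if c is), c ∈ UP⁻(s) forces c = c′.

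(iii) No member of u subsumes a local clause, so the first claim follows from (i). Applied to □, it settles obvious inconsistency.

Next, we have

> UP⁻(s) ⊆ UP⁻(s ∪ u) ⊆ UP⁻(s) ∪ u.

The first inclusion holds because the clauses of UP⁻(s) are local and only local clauses subsume them. For the second, (i) shows that a clause of UP⁻(s ∪ u) either lies in UP⁺(s), and then in UP⁻(s), or is subsumed by a member of u, and then equals it. The members of u are well-sorted equalities with distinct foreign left-hand sides, so they contribute to none of the three tests for potential inconsistency. ∎

**Lemma 4.** *Let s₀ and v be small, u be inert, and α be a local sentence without O.*

*(i) s₀, s, v∪u |≈ Lₖα iff s₀,s,v |≈ Lₖα.*

*(ii) s₀,s,v |≈ Lₖ₊₁α iff s₀,s,v |≈ Lₖα or the condition of Rule 8 (for K) or Rule 10 (for M) holds with a local t.*

*Proof.* For k = 0, claim (i) follows from Lemma 3(iii). The inconsistency tests are unaffected by u, and the evaluation of α consults the second setup only through Rule 1, about local clauses.

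Assume (i) for k and all v and u. We show that, for every inert u, the statement s₀, s, v∪u |≈ Lₖ₊₁α is equivalent to the right-hand side of (ii). As that side does not mention u, this proves both (ii) for k and (i) for k + 1. Say that t *succeeds* if it witnesses Rule 8 or 10.

First let t be local. By Lemma 3(iii), (v ∪ u) ⊎ (t = n) equals (v ⊎ (t = n)) ∪ u. So by (i) for k, t succeeds at v ∪ u iff it succeeds at v.

It remains to show that some foreign t succeeds at v ∪ u iff s₀,s,v |≈ Lₖα. Each branch of a foreign split enlarges u to a set u′ that is either inert or contains two complementary equalities. By (i) for k, an inert branch is true iff s₀,s,v |≈ Lₖα.

Suppose a foreign t succeeds. In Rule 8 all branches are true, and at least one is inert: take the value that u gives to t, or any value if there is none. In Rule 10 the true branch is inert, because a complementary pair would persist until Rule 9 rejects it. In both cases s₀,s,v |≈ Lₖα.

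Conversely, suppose s₀,s,v |≈ Lₖα, and take a foreign t that does not occur in u. Every u ∪ {t = n} with n ∈ Nₜ is inert, so t succeeds. ∎

## B Constraints

A *constraint* is a first-order formula over the set of all names. It may use names as constants and has two relations: equality, and x ∼ y for "x and y have the same sort." We call a relation *definable* if we can compute a constraint for it from the data at hand. The next lemma is standard (compare [Kanellakis et al., 1990]), and we include its proof.

**Lemma 5.**

*(i) Every constraint can be effectively converted into an equivalent quantifier-free one with no new free variables or names. In particular, truth of closed constraints is decidable.*

*(ii) Let θ(X, x̄, ȳ) be a constraint with an additional predicate X that occurs only positively. Then the relation "x̄ is in the least fixed point of X ↦ {x̄ : θ(X, x̄, ȳ)}" between x̄ and ȳ is definable.*

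*Proof.* (i) It suffices to treat ∃x θ with θ quantifier-free. Let y₁,…,yₘ be the other variables and the names in θ. Replace x = x and x ∼ x by true, and distinguish 2m + 1 cases.

- x equals yᵢ. Substitute yᵢ for x.
- x equals no yⱼ but has the sort of yᵢ. Replace each x = yⱼ by false and each x ∼ yⱼ by yᵢ ∼ yⱼ.
- x has the sort of no yⱼ. Replace all atoms containing x by false.

The cases are exhaustive. Each is realised whatever the yⱼ denote, as there are infinitely many sorts and each is infinite. So ∃x θ is equivalent to the disjunction of the results.

(ii) Let X₀ be false, and let Xᵢ₊₁(x̄, ȳ) be the quantifier-free form of θ(Xᵢ, x̄, ȳ). These constraints define an increasing sequence of relations. They all use only x̄, ȳ, and the names of θ, so only finitely many are inequivalent. Thus Xᵢ₊₁ is equivalent to Xᵢ for some i, which we can detect by (i). This Xᵢ defines the least fixed point for every ȳ. ∎

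We now code local clauses with at most w + 1 literals as tuples of names of one fixed length. The *shape* of a list of literals is the list of their signs and function symbols, if any. There are finitely many shapes, and we choose a different name as a tag for each. A code consists of a tag, the names occurring in the literals in order, and arbitrary padding. A set of clauses is represented by all codes of its members. Local literals and primitive terms are coded likewise. Quantifying over any of these objects amounts to quantifying over tuples of names.

For each function symbol f ∈ F and each variable x, fix names n(f) and n(x) of the corresponding sorts. After a case distinction on tags, each of the following is a Boolean combination of atoms over = and ∼:

- c and d are the same clause; ℓ ∈ c; d = c/ℓ;
- c is valid; c is reduced; c has at most w literals; c subsumes d;
- ℓ and ℓ′ are complementary; n ∈ Nₜ; c mentions t; c and d share a term;
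- ℓ and ℓ′ are isomorphic.

For the last item, the shapes must agree, and the lists of names (mᵢ) and (nᵢ) must satisfy mᵢ ∼ nᵢ and (mᵢ = mⱼ iff nᵢ = nⱼ) for all i, j.

From now on, setups and sets of terms may depend on a tuple ȳ of names, the *parameters*. Such a set is *definable* if membership in it is a definable relation between codes and ȳ. Unions of definable setups are definable. So is gnd(φ): a clause belongs to it iff it equals one of the finitely many disjunctions in φ for some values of the variables.

**Lemma 6.** *Let s and v be definable small setups, T be a definable set of local primitive terms, and ℓ be a local equality whose names are parameters. Then the following are definable:*

*(i) the condition c ∈ UP⁺(s), for coded c;*

*(ii) the small setups UP⁻(s), s|T, and v ⊎ ℓ relative to s;*

*(iii) the conditions that s is obviously inconsistent and that s is potentially inconsistent.*

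*Proof.* (i) U(s) is the least fixed point of a positive first-order condition in the relations just listed, so it is definable by Lemma 5(ii). By Lemma 3(i), c ∈ UP⁺(s) iff c is valid or some d ∈ U(s) subsumes c.

(ii) By Lemma 3(ii), only local clauses c with at most w literals are candidates for UP⁻(s). The definition of UP⁻(s) asks whether some other (reduced) d ∈ UP⁺(s) subsumes c. Any such d is local. If it has more than w + 1 literals, Lemma 3(ii) lets us shrink it to exactly w + 1 literals while staying in UP⁺(s). The result still subsumes c, differs from c, and is reduced if d was. So it suffices to quantify over coded d, and UP⁻(s) is definable by (i).

Given UP⁻(s), the setup s|T is another least fixed point. The definition of v ⊎ ℓ is first-order in isomorphism and UP⁺(s ∪ v), and it adds only local unit clauses.

(iii) Obvious inconsistency is □ ∈ UP⁺(s). The three further tests are first-order statements about the literals in the small setup UP⁻(s). ∎

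## C Decidability

**Lemma 7.** *Let s₀, s, v be definable small setups, with v consisting of unit clauses. Let α be a local formula without O whose disjunctions of literals have length at most w and whose free variables are among the parameters. Then we can compute a constraint ⟦α⟧(s₀,s,v) that expresses s₀,s,v |≈ α for all parameter values that respect the sorts of these variables.*

*Proof.* We use induction on the number of symbols in α, counting Lₖ as k + 1 symbols. Each of Rules 2–12 refers only to smaller formulas, and which rule applies does not depend on the parameter values.

- Rule 1 is Lemma 6(i).
- Rules 2, 3, 6, and 11 are Boolean combinations of constraints given by induction.
- For Rules 4 and 5, rename x apart and make it a new parameter. The constraints are ∃x (x ∼ n(x) ∧ ⟦α⟧(s₀,s,v)) and ∀x (x ∼ n(x) ⊃ ⟦¬α⟧(s₀,s,v)).
- Rules 7 and 9 combine a test from Lemma 6(iii), applied to s₀ ∪ v, with ⟦α⟧(s₀, s₀∪v, ∅).
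- For Rules 8 and 10, let ℓ be f(z̄) = z with new parameters z̄, z, and leave the unchanged arguments s₀, s implicit. By Lemma 4(ii), we can take

  > ⟦Kₖ₊₁α⟧(v) = ⟦Kₖα⟧(v) ∨ ⋁ ∃z̄ ∀z ( z ∼ n(f) ⊃ ⟦Kₖα⟧(v ∪ {ℓ}) ),
  >
  > ⟦Mₖ₊₁α⟧(v) = ⟦Mₖα⟧(v) ∨ ⋁ ∃z̄ ∃z ( z ∼ n(f) ∧ ( ⟦Mₖα⟧(v ∪ {ℓ}) ∨ ⟦Mₖα⟧(v ⊎ ℓ) ) ),

  where ⋁ ranges over f ∈ F. The setup v ∪ {ℓ} is small and definable, and so is v ⊎ ℓ by Lemma 6(ii).
- For Rule 12, T(α) is definable: t belongs to it iff t equals one of the finitely many function terms in α for some values of the variables bound in α. By Lemma 6(ii), s₀|T(α) is small and definable, so the induction hypothesis applies to α and ¬α at this setup. ∎

**Theorem 1(i).** *For proper⁺ φ and subjective sentences σ without O, gnd(φ) |≈ σ is decidable under either propagation rule.*

*Proof.* The setup gnd(φ) is small and definable. Compute the closed constraint ⟦σ⟧(gnd(φ), ∅, ∅) by Lemma 7, and evaluate it by Lemma 5(i). ∎

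## D Only-Knowing

For proper⁺ φ, Rules 1, 3, 5, and 6 give

> s₀,s,v |≈ φ iff gnd(φ) ⊆ UP⁺(s).  (∗)

Under either propagation rule, UP⁺(s) is closed under subsumption, by the second and third facts of Appendix A.

### D.1 Rule (S)

**Lemma 8.** *Under (S), UP⁺(s) is the least set that contains s and the valid clauses, is closed under subsumption, and contains c/ℓ whenever it contains c and ℓ.*

*Proof.* Every set with these properties contains UP(s), by induction on derivations, and hence contains UP⁺(s). It remains to show that c, ℓ ∈ UP⁺(s) implies c/ℓ ∈ UP⁺(s). Since valid literals are in UP(s), some clause of UP(s) subsumes ℓ.

Suppose some d ∈ UP(s) subsumes c. Then d/ℓ ∈ UP(s) by (S). If a literal m subsumes m′ and m′ is complementary to ℓ, then so is m: the only non-trivial case has m, m′, ℓ of the forms t = n, t ≠ n′, t = n′. Hence d/ℓ subsumes c/ℓ.

Otherwise c is valid, contains no valid literal, and is not subsumed by ℓ. So c contains a pair t = n, t ≠ n or a pair t ≠ n, t ≠ n′. A literal complementary to one member of such a pair subsumes the other. Thus the pair survives in c/ℓ, which is therefore valid. ∎

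**Theorem 1(ii).** *Under (S), for proper⁺ φ and subjective sentences σ without O, Oφ |≈ σ iff gnd(φ) |≈ σ.*

*Proof.* By Lemma 8, UP⁺ is a closure operator. So the condition in (∗) is equivalent to UP⁺(gnd(φ)) ⊆ UP⁺(s), and Rule 13 says that s₀ |≈ Oφ iff UP⁺(s₀) = UP⁺(gnd(φ)).

It also follows that UP⁺(s₀) determines UP⁺(s₀ ∪ v) for every v. These sets in turn determine both inconsistency tests, v ⊎ ℓ, and s₀|T, while Rule 1 uses only UP⁺(s). By induction on the size used in Lemma 7, truth of a sentence without O is therefore unchanged when s₀ and s are replaced by setups with the same UP⁺. Hence every model of Oφ agrees on σ with the model gnd(φ). ∎

### D.2 Rule (P)

**Proposition 2.** *Under (P), there is a proper⁺ φ such that Oφ |≈ σ is undecidable for subjective σ whose only belief operator is K₁.*

*Proof.* We use a single sort, with set of names D, three of which we call 1, 2, 3. Let

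> φ = ∀x∀y (f(x,y) = 1 ∨ g(x,y) = 2 ∨ g(x,y) = 3) ∧ ∀x∀y (g(x,y) = 1 ∨ h(x,y) = 1),
>
> ρ(x,y) = K₁( f(x,y) = 1 ∨ (f(x,y) ≠ 1 ∧ h(x,y) = 1) ).

For R ⊆ D², let s(R) be gnd(φ) together with the clauses f(m,n) = 1 ∨ g(m,n) ≠ 1 for (m,n) ∈ R.

First, s(R) |≈ Oφ. Each added clause is subsumed by a clause of gnd(φ). Propagation changes no clause, since s(R) has no unit clauses and no literal complementary to a valid one. So UP⁺(s(R)) consists of the valid clauses and those subsumed by a member of gnd(φ). By (∗), s(R) satisfies φ, and UP⁺(s(R)) ⊆ UP⁺(ŝ) for every ŝ that does.

Second, s(R) |≈ ρ(m,n) iff (m,n) ∈ R. If (m,n) ∈ R, split f(m,n). The value 1 gives the first disjunct. Any other value subsumes f(m,n) ≠ 1 and propagates to g(m,n) ≠ 1 and then to h(m,n) = 1.

If (m,n) ∉ R, every split term t has a false branch.

- If t is f(m,n), take the value 2. The only newly derived clause is g(m,n) = 2 ∨ g(m,n) = 3. So UP⁺ contains none of □, f(m,n) = 1, and h(m,n) = 1.
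- Otherwise, take an assignment μ in which g is constantly 2 and h is constantly 1, and give t the value μ(t). Then μ satisfies s(R) ∪ {t = μ(t)}, and it still does if its value at f(m,n) is changed arbitrarily. So UP⁺ contains none of □, f(m,n) = 1, and f(m,n) ≠ 1.

Now let θ be an equality-free first-order sentence with a single binary predicate, and let σ result from θ by substituting ρ for that predicate. Rules 2–6 and 11 evaluate the connectives and quantifiers outside ρ classically. So for any s₀, we have s₀ |≈ σ iff θ is true in D with the relation {(m,n) : s₀ |≈ ρ(m,n)}.

Every binary relation on D arises in this way from a model of Oφ. Hence Oφ |≈ σ iff θ holds in all countably infinite structures. By the Löwenheim–Skolem theorem, and since θ has no equality, this means that θ is valid. Validity of equality-free sentences with a single binary predicate is undecidable, a classical result of Kalmár (see [Börger et al., 1997]). ∎
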